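# On Generation with Real Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Every countable class can be generated in the limit, but the model classes used in continuous domains are indexed by real parameters. We determine what becomes of this theorem for such classes, in the metric framework of Li, Raman and Tewari (2026a). Finitely many mistakes is unattainable already for a one-parameter semialgebraic class in the plane. Nevertheless, one deterministic generator has a vanishing mistake rate on every semialgebraic subset of $\mathbb R^d$, and hence on the range of every ReLU network with real weights. Its correct outputs lie exactly in the target and keep a fixed distance from all examples.

This follows from a dichotomy. All classes definable in an o-minimal structure can be generated with a vanishing mistake rate if and only if the structure does not define the exponential function. A single sigmoid unit can force a mistake each time the adversary is about to reveal a new example. Any positive tolerance in validity removes that obstruction.

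## 1 Introduction

Kleinberg and Mullainathan (2024) model a generative system as a player who watches positive examples from an unknown set and must produce further ones. They prove that this is possible, after finitely many mistakes, for every countable class. Over strings, countability is a mild assumption, since grammars and programs form countable classes.

Li, Raman and Tewari (2026a) carried the model to metric spaces, where an output is new only if it keeps its distance from the examples. They characterize uniform and non-uniform generation, and they recover a positive result for countable classes. In a continuous space, however, countability is a severe restriction. A typical hypothesis is the set of configurations satisfying polynomial constraints with unknown coefficients, or the range of a network with unknown weights. Rounding the parameters does not help, because the rounded hypothesis can be disjoint from the true one.

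Li, Raman and Tewari leave open what additional structure on the class can achieve. We take up the following form of that question.

> *Is there a Kleinberg–Mullainathan theorem for classes with real parameters?*

The literal analogue is false (Example 4.1). We prove that a general theorem does hold once "finitely many mistakes" is replaced by "a vanishing rate of mistakes," and we find its exact range of validity among o-minimal structures. These structures are the usual setting for real-parameter classes in learning theory. For PAC learning they all behave alike, since every definable class has finite VC dimension. For generation they split in two.

### 1.1 Main Contributions

Let $\varepsilon_g<\varepsilon_a$ be the novelty scales of the generator and the adversary, and let $N$ be the $\varepsilon_a$-covering number of the sample. We count mistakes in the rounds after which the adversary itself produces a new example.

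- Every class definable in a polynomially bounded o-minimal structure has a deterministic generator making $O(N/\log^c N)$ mistakes, for some $c>0$. The bound is uniform over targets and sequences. In every other o-minimal structure, some definable class forces a mistake in every counted round (Theorem 3.1 and Example 4.2).
- A single generator makes $o(N)$ mistakes on all semialgebraic subsets of $\mathbb R^d$, without knowing their degree or description length (Corollary 3.2).
- If outputs need only lie within a fixed positive distance of the target, the upper bound holds in every o-minimal structure (Theorem 3.3).
- No bound $N^{1-c}$ with a common $c>0$ holds for all semialgebraic classes, and the condition $\varepsilon_g<\varepsilon_a$ is necessary (Examples 4.3 and 4.4).

The main difficulty is precision. A target can be arbitrarily thin, and one real example can carry arbitrarily much information about it. The adversary can therefore keep shrinking the version space, and no discretization chosen in advance is fine enough. We show that in a polynomially bounded structure the examples supply their own discretization: a polynomial-size pool of points, built from earlier examples, contains exactly valid novel points. An entropy argument over many time scales then lets the generator choose from these pools without feedback.

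### 1.2 Related Work

**Generation in the Limit.** Li, Raman and Tewari (2025) introduced uniform and non-uniform generation and the closure dimension. X. Li, Han, Jiang and Gao (2026) characterize generation in the limit for arbitrary classes on a countable domain. Our model, including the two novelty scales and the use of covering numbers to measure progress, comes from Li, Raman and Tewari (2026a).

**Counting Mistakes.** Kleinberg, Peale and Reingold (2026) study the total number of mistakes. Ganju, McVoy, Dughmi and Teng (2026) and Strauss, Butoi and Cotterell (2026) allow infinitely many mistakes at a vanishing rate. Closest to our criterion are the hallucination rates of Panigrahi, Wei and Zhang (2026) and the finite-horizon minimax formulation of Li, Raman and Tewari (2026b). Both exhibit classes that admit a vanishing rate but are not generatable in the limit. These works concern countable domains, where novelty means distinctness. We take the criterion from them. Example 4.1 is a geometric relative of the binary-tree construction of Panigrahi, Wei and Zhang.

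**Other Related Work.** O-minimality has long been used to bound VC dimension (Laskowski, 1992); recent applications include Filmus et al. (2026) and Kratsios et al. (2026). We need finer tools: the growth dichotomy of Miller (1994), the preparation theorem of van den Dries and Speissegger (2002), and the honest definitions of Chernikov and Simon (2013). Lemma B.1 is a quantitative relative of the orthogonality of residue field and value group in van den Dries (1997).

Passing to a Bayesian adversary and charging errors to information gain follows Russo and Van Roy (2016) and Bubeck, Dekel, Koren and Peres (2015). Averaging over geometric time scales appears in Drucker (2013). Our derandomization uses the pessimistic estimators of Raghavan (1988).

## 2 Preliminaries

### 2.1 Example Space and Hypothesis Class

The example space is $\mathbb R^d$ with the Euclidean metric. We identify a hypothesis $h$ with its support. For a finite set $S$, let $B(S,\varepsilon)$ be its closed $\varepsilon$-neighborhood, and let $N(\varepsilon;S)$ be the least number of closed $\varepsilon$-balls covering it. For any set $h$ and $\tau\ge0$, put $h^\tau=\bigcup_{x\in h}B(x,\tau)$. In particular, $h^0=h$.

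Let $\mathcal R$ be an expansion of the ordered field of real numbers. "Definable" means first-order definable with parameters.

**Definition 2.1 (O-minimality).** The structure $\mathcal R$ is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. It is *polynomially bounded* if every definable $f:\mathbb R\to\mathbb R$ satisfies $|f(s)|\le s^n$ for some $n$ and all large $s$.

**Definition 2.2 (Definable Class).** A class, or family, is *definable* if it has the form $\{h_\theta:\theta\in\Theta\}$, where $h_\theta=\{x:(\theta,x)\in E\}$ and the sets $\Theta\subseteq\mathbb R^p$ and $E\subseteq\mathbb R^{p+d}$ are definable.

The real field is o-minimal and polynomially bounded. Its definable sets are the semialgebraic sets, which include the ranges of ReLU networks. Both properties survive the addition of all real powers and all analytic functions restricted to compact cubes. The real field with $\exp$, which defines sigmoid and softmax networks, is o-minimal (Wilkie, 1996) but not polynomially bounded.

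### 2.2 Generatability

Fix $\varepsilon_a,\varepsilon_g>0$. The adversary chooses $h\in\mathcal H$ and any sequence $x_1,x_2,\dots$ of points of $h$. A generator $\mathcal G$ maps finite sequences to points. It makes a *mistake* in round $t$ if
$$\mathcal G(x_{1:t})\notin h\setminus B(x_{1:t},\varepsilon_g).$$
A class is *generatable in the limit* if some generator makes finitely many mistakes whenever the sequence is an $\varepsilon_a$-cover of the target.

An adversary that repeats old examples can hold the game in one position for as long as it likes. A mistake rate must therefore discount such rounds.

**Definition 2.3 (Scored Rounds).** An example is *fresh* if its distance from every earlier example is at least $\varepsilon_a$. Round $s$ is *scored* if $x_{s+1}$ is fresh. Let $M_t$ be the number of mistakes in scored rounds $s<t$, and let $N_t=N(\varepsilon_a;\{x_1,\dots,x_t\})$.

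By comparing volumes, at most $3^dN_t$ of the first $t$ examples are fresh.

**Definition 2.4 (Vanishing Error).** A class is *$(\varepsilon_a,\varepsilon_g)$-generatable with vanishing error* if there are a generator and a function $m(N)=o(N)$ such that $M_t\le m(N_t)$ for every target, every sequence in that target, and every $t$.

The simplest case is an adversary whose examples are all fresh. Then every round is scored and $t/3^d\le N_t\le t$, so the fraction of mistakes must tend to zero. We do not assume that targets are unbounded or that the sequence covers the target.

## 3 Characterization of Generatability

This section states the positive results, which are proved in Appendix B. Throughout it, $0<\varepsilon_g<\varepsilon_a$.

**Theorem 3.1 (Growth Dichotomy for Generation).** *For an o-minimal expansion $\mathcal R$ of the real field, the following are equivalent.*

1. *The exponential function is not definable in $\mathcal R$; equivalently, $\mathcal R$ is polynomially bounded.*
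2. *Every definable class is $(\varepsilon_a,\varepsilon_g)$-generatable with vanishing error.*
3. *For every definable class there are a deterministic generator and constants $c,c'>0$ such that, for every target, sequence and $t$,*
$$M_t\le \frac{c'N_t}{\log^c(N_t+1)}.$$

The class of all semialgebraic sets is not itself definable, because its members have unbounded complexity. The uniformity in Theorem 3.1 nevertheless lets one generator handle all of them.

**Corollary 3.2 (One Generator for All Semialgebraic Sets).** *For every $d$ there is a deterministic generator with the following property. For each semialgebraic $h\subseteq\mathbb R^d$ there is a function $m_h(N)=o(N)$ such that $M_t\le m_h(N_t)$ along every sequence in $h$. The function $m_h$ depends on $h$ only through the number and degrees of the polynomials defining it.*

The exponential function obstructs only exact validity. Let $M_t^\tau$ count the scored rounds $s<t$ in which the output lies outside $h^\tau\setminus B(x_{1:s},\varepsilon_g)$. The examples still come from $h$.

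**Theorem 3.3 (Generation with Tolerance).** *Let $\mathcal H$ be definable in any o-minimal expansion of the real field, and let $\tau>0$. Then the bound of Theorem 3.1(3) holds for $M_t^\tau$, with a suitable deterministic generator and constants.*

Both upper bounds rest on the following notion. Put $\delta=(\varepsilon_a-\varepsilon_g)/2$.

**Definition 3.1 (Pools).** A family $\mathcal C$ of subsets of $\mathbb R^d$ *has pools at tolerance $\tau$* if there is an integer $q\ge2$ with the following property. For every integer $T\ge2$ there is an inclusion-preserving map $P$ from finite subsets of $\mathbb R^d$ to nonempty finite subsets of $\mathbb R^d$ such that:

- $|P(S)|\le T^q$ whenever $|S|\le T$;
- for all $C\in\mathcal C$ and $z_1,\dots,z_q\in C$, there is $1\le i<q$ such that $C^\tau\cap P(\{z_1,\dots,z_i\})$ contains either a point within $\delta$ of $z_{i+1}$, or $T+1$ points with pairwise distances greater than $4\varepsilon_a$.

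The map $P$ sees only the examples. At tolerance $0$, it must hit $C$ exactly, however thin $C$ is.

**Theorem 3.4 (Existence of Pools).** *Every definable family in an o-minimal expansion of the real field has pools at every tolerance $\tau>0$. If the structure is polynomially bounded, the family also has pools at tolerance $0$.*

## 4 Properties of Generatability

We now show which parts of these statements cannot be improved. The constructions are verified in Appendix C. Except in Section 4.3, we assume $\varepsilon_g<\varepsilon_a$.

### 4.1 Generatability Depends on the Rate of Growth

For a decreasing function $\omega:[0,\infty)\to(0,\varepsilon_g/4]$, let $\mathcal H_\omega$ consist of the funnels
$$h_\theta=\{(s,z):s\ge0,\ |z-\theta|\le\omega(s)\},\qquad\theta\in\mathbb R.$$
These sets are unbounded, so they satisfy the uniformly unbounded support assumption of Li, Raman and Tewari (2026a).

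**Example 4.1.** For $\omega(s)=\varepsilon_g/(4+4s)$, the semialgebraic class $\mathcal H_\omega$ is not generatable in the limit.

**Example 4.2.** Let $\omega(s)=\varepsilon_g/(2+2e^{4s/\varepsilon_g})$. For every generator there are a target in $\mathcal H_\omega$ and a sequence $\varepsilon_a$-covering it along which every scored round is a mistake. Along this sequence, $M_t\ge N_t-1$ and $N_t\to\infty$.

Writing $a_+=\max(a,0)$, the funnel $h_\theta$ is the range of
$$(a,b)\mapsto\bigl(a_+,\ \theta+(b+\omega(a_+))_+-(b-\omega(a_+))_+-\omega(a_+)\bigr).$$
In Example 4.2 this is a network with three ReLU units, one sigmoid unit and one unknown bias. Each step along that funnel requires new bits of $\theta$. In Example 4.1, reaching distance $s$ requires only $O(\log s)$ bits.

### 4.2 The Error Can Vanish Slowly

That count of bits might suggest a logarithmic mistake bound for semialgebraic classes. In fact, the exponent can be arbitrarily close to $1$.

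**Example 4.3.** For every $k\ge2$ there is a class in $\mathbb R^{3k}$, definable in the real field, with the following property. For every generator and infinitely many $t$, some target and some sequence of $t$ fresh examples give $M_t\ge t^{1-1/k}/(2k)$.

### 4.3 The Condition on the Scales Is Sharp

In Euclidean space, uniform and non-uniform generatability do not depend on the novelty scales (Li, Raman and Tewari, 2026a). Generatability with vanishing error does.

**Example 4.4.** The class of closed half-lines in $\mathbb R$ is $(\varepsilon_a,\varepsilon_g)$-generatable with vanishing error if and only if $\varepsilon_g<\varepsilon_a$.

## 5 Discussion

For classes with real parameters, polynomially bounded definability plays the role that countability plays for languages. It guarantees generation with no further assumption on the class or on the order of the examples. The price is a vanishing rate of mistakes, and Example 4.1 shows that this price is unavoidable.

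We have not determined the optimal rate. Each semialgebraic class might admit a bound $N^{1-c}$ with its own $c>0$, whereas our proof gives only $N/\log^cN$. Our generators are also obtained by compactness, and we make no claim about their computational cost.

## Appendix A. Summary of Results on O-minimal Structures

Here $\mathcal R$ is an o-minimal expansion of the real field.

**Fact A.1 (van den Dries, 1998).** Every model of the theory of $\mathcal R$ has cell decomposition and definable choice. The definable closure $\operatorname{dcl}(S)$ of any subset is an elementary substructure. The members of a definable family have a bounded number of definably connected components, and over $\mathbb R$ these components are connected. Every definable family has finite VC dimension.

**Fact A.2 (Sauer's lemma; Haussler and Welzl, 1987).** Let $\mathcal H$ be definable and $\tau\ge0$.

1. The sets $h^\tau$ have at most $(n+1)^{O(1)}$ distinct intersections with any $n$-point set.
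2. Let $\mu$ be a finitely supported probability measure on $\mathcal H$ and $0<\eta\le1$. There is a nonempty $A\subseteq\operatorname{supp}\mu$ of size $O(\eta^{-2})$ such that every $y\in\bigcap_{h\in A}h^\tau$ satisfies $\mu(y\notin h^\tau)\le\eta$.

The implied constants depend only on $\mathcal H$ and $\tau$. Part 2 is the $\eta$-net theorem for the definable family of sets $\{\theta:y\notin h_\theta^\tau\}$.

**Fact A.3 (Chernikov and Simon, 2015, Theorem 21; see Chernikov, Galvin and Starchenko, 2020, Section 2).** For each definable class $\mathcal H$ there are a definable family $\mathcal C$ and an integer $D$ such that every intersection of $m\ge1$ members of $\mathcal H$ is a union of at most $Dm^D$ members of $\mathcal C$.

Let $F$ be a model of the theory of $\mathcal R$. A subset of $F^n$ is *externally definable* if it is the intersection of $F^n$ with a set definable in an elementary extension of $F$.

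**Fact A.4 (Baisalov and Poizat, 1998; Chernikov and Simon, 2013, Corollary 1.10 and Proposition 1.11).**

1. Externally definable sets are closed under Boolean operations and projections.
2. For every externally definable $G\subseteq F^n$ there is one formula $\psi$ such that each finite $G_0\subseteq G$ satisfies $G_0\subseteq\psi(F,b)\subseteq G$ for some tuple $b$ from $F$.

Here $\psi(F,b)$ is the set of $x\in F^n$ satisfying $\psi(x,b)$.

**Fact A.5 (Miller, 1994).** The structure $\mathcal R$ is polynomially bounded if and only if it does not define $\exp$.

**Fact A.6 (van den Dries and Speissegger, 2002).** Let $\mathcal R$ be polynomially bounded and let $f:\mathbb R^n\times\mathbb R\to\mathbb R$ be definable. There are finitely many triples $(\zeta,a,r)$, where $\zeta,a:\mathbb R^n\to\mathbb R$ and the power function $s\mapsto s^r$ are definable, with the following property. For each $(x,y)$, some triple satisfies either $y=\zeta(x)$ or
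$$f(x,y)=u\,a(x)\,|y-\zeta(x)|^{r}\quad\text{for some }u\in[1/2,3/2].$$

## Appendix B. Proofs in Section 3

### B.1 Proofs for Pools

In Lemmas B.1–B.4, $\mathcal R$ is polynomially bounded. This assumption enters only through the first lemma. It says that, at well-chosen grid points, a definable function takes boundedly many orders of magnitude.

**Lemma B.1 (Few Orders of Magnitude).** *Let $f_1,\dots,f_k:\mathbb R^p\times\mathbb R^n\to\mathbb R$ be definable and $\gamma>0$. There is a positive integer $c$ such that, for all $b\in\mathbb R^p$ and $R\ge2$, there is a set $A\subseteq[0,\infty)$ of at most $c$ numbers with the following property. Every closed axis-parallel cube of side $\gamma$ in $[-R,R]^n$ contains a point $v\in(c^{-1}\mathbb Z)^n$ with*
$$|f_i(b,v)|\in\bigcup_{a\in A}[R^{-c}a,\ R^ca]\qquad(i=1,\dots,k).$$

*Proof.* We use induction on $n$. For $n=0$, take $A=\{|f_i(b)|:i\le k\}$.

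For $n\ge1$, write $v=(v',y)$ and apply Fact A.6 to each $f_i$ in the variable $y$. Let $\ell$ be the total number of triples $(\zeta,a,r)$ obtained. Apply the induction hypothesis to all the functions
$$a\qquad\text{and}\qquad a\cdot\max(1,|\zeta|)^r.\tag{1}$$
This gives an integer $c_0$, a set $A$, and a suitable point $v'$ in the projection of any given cube.

Fix a multiple $c_1$ of $c_0$ with $\gamma c_1\ge2\ell+2$. The last side of the cube contains more than $2\ell$ multiples of $1/c_1$. We can therefore choose such a multiple $y$ at distance at least $1/c_1$ from every center $\zeta=\zeta(b,v')$.

If $|\zeta|\le2R$, then $|y-\zeta|\in[1/c_1,3R]$. Otherwise $|y-\zeta|/|\zeta|\in[1/2,3/2]$. Hence each $|f_i(b,v)|$ is within a factor $R^{O(1)}$ of the absolute value of one of the functions (1) at $(b,v')$. The exponent does not depend on $b$, $R$ or the cube. The same set $A$ and a large multiple $c$ of $c_1$ satisfy the claim. ∎

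The next three lemmas share the following setting. Let $K$ be an ultrapower of $\mathcal R$, and call the class of a sequence of integers a *hyperinteger*. Fix:

- a hyperinteger $R\ge2$;
- an elementary substructure $F\preceq K$ containing every hyperinteger of absolute value at most $R^n$, for every $n\in\mathbb N$;
- points $u_1,u_2,\dots\in F^d\cap[2-R,R-2]^d$, indexed by $\mathbb N$.

A *trace* is a set $C\cap F^d$, where $C$ is definable in $K$. For a positive rational $\gamma$, a set is *$\gamma$-recurrent* if it meets $B(u_i,\gamma)$ for infinitely many $i$. We will show that a recurrent trace has a recurrent subset that needs no parameters from outside $F$.

**Lemma B.2 (No Runaway Growth).** *Let $Y$ be a trace, let $\gamma\le1$, and let $\lambda:K^d\to K$ be definable in $K$ and positive on $Y$. There do not exist a subsequence $(u'_i)$ of $(u_i)$ and points $x_i\in Y\cap B(u'_i,\gamma)$ such that*
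$$\lambda(x)\ge R^i\lambda(x_i)\qquad\text{for all }i\ge1\text{ and }x\in Y\cap B(u'_{i+1},3\gamma).\tag{2}$$

*Proof.* Suppose they exist. By (2), the sequence $\lambda(x_i)$ is increasing. The set
$$G=\{(x,u)\in Y\times F^d:\ \lambda(x)\le\lambda(x')\text{ for all }x'\in Y\cap B(u,3\gamma)\}$$
is externally definable by Fact A.4(1), and it contains every $(x_i,u'_{i+1})$. Let $\psi$ be the formula given for $G$ by Fact A.4(2).

By definable choice, there is a map $\sigma(b,v)$, definable without parameters, that returns a solution of $\psi(\cdot,b)$ within $\gamma$ of $v$ whenever one exists. Let $f(b,v)$ be the value of $\lambda$ at the first $d$ coordinates of $\sigma(b,v)$.

Apply Lemma B.1 to $f$ with cubes of side $\gamma/d$, treating the parameters of $\lambda$ as further entries of $b$. By Łoś's theorem, its conclusion holds in $K$ with the same integer $c$. The resulting grid points lie in $F^{2d}$.

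Since $c$ does not depend on $b$, we may now choose $b$ in $F$ with
$$\{(x_i,u'_{i+1}):i\le4c+2\}\subseteq\psi(F,b)\subseteq G.$$
For $2\le i\le4c+2$, let $v_i$ be the point that Lemma B.1 provides in the cube centered at $(x_i,u'_{i+1})$. It lies within $\gamma$ of that center. Hence $(x,u)=\sigma(b,v_i)$ belongs to $\psi(F,b)\subseteq G$ and lies within $2\gamma$ of the center. In particular, $x\in Y\cap B(u'_i,3\gamma)$ and $x_{i+1}\in Y\cap B(u,3\gamma)$. By (2) and the definition of $G$,
$$R^{i-1}\lambda(x_{i-1})\le f(b,v_i)\le\lambda(x_{i+1}).$$

It follows that $f(b,v_j)\ge R^{j-1}f(b,v_i)>0$ whenever $j\ge i+2$. So the values at the $c+1$ indices $2c+2,2c+4,\dots,4c+2$ have pairwise ratios greater than $R^{2c}$. They cannot lie in $c$ intervals of the form $[R^{-c}a,R^ca]$, a contradiction. ∎

**Lemma B.3 (Moving Away from a Cut).** *Let $F\preceq E\preceq K$, and let $Y$ be a $\gamma$-recurrent trace with $\gamma\le1$. Let $\alpha$ be a function definable over $E$, and let $\theta\in K$ satisfy $\alpha<\theta$ on $Y$. Then there is $a\in E$ with $a<\theta$ such that $\{x\in Y:\alpha(x)\le a\}$ is $3\gamma$-recurrent.*

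*Proof.* Put $L=\{a\in E:a<\theta\}$, so that $\alpha(Y)\subseteq L$. If $L$ has a largest element, that element works. Assume it has none. We first find a function $\phi$, definable in $K$ and positive and nondecreasing on $(-\infty,\theta)$, such that
$$\text{for every }a\in L\text{ there is }a'\in L\text{ with }\phi(a')\ge R\,\phi(a).\tag{3}$$

If every $a\in L$ admits $a'\in L$ with $\theta-a'\le(\theta-a)/R$, take $\phi(a)=1/(\theta-a)$.

Otherwise there is $a_0\in L$ such that, with $\Delta=\theta-a_0$, every $a\in L$ satisfies $\theta-a>\Delta/R$. We claim that $E$ has no element $e\in[\Delta/R,\Delta]$. Given such an $e$, let $k$ be the largest hyperinteger with $a_0+ke/R<\theta$. Then $0\le k<R^2$, so $k\in F$ and $a_0+ke/R\in L$. This element is within $e/R\le\Delta/R$ of $\theta$, contrary to the choice of $a_0$.

Thus every $e\in E$ with $0<e<\Delta$ satisfies $Re<\Delta$. Fix $a_1\in L$ with $a_1>a_0$, and put $\phi(a)=\max(a,a_1)-a_0$. Then (3) holds with $a'=a_0+R\phi(a)$.

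Now suppose the lemma fails. Then for each $a\in L$, we have $\alpha>a$ on $Y\cap B(u_j,3\gamma)$ for all large $j$. Put $\lambda=\phi\circ\alpha$, extended by $1$ where this is undefined. Choose $u'_1$ and $x_1\in Y\cap B(u'_1,\gamma)$.

Given $x_i$, apply (3) $i$ times to find $a\in L$ with $\phi(a)\ge R^i\lambda(x_i)$. Choose a later term $u'_{i+1}$ such that $Y\cap B(u'_{i+1},\gamma)$ contains a point $x_{i+1}$ and $\alpha>a$ on $Y\cap B(u'_{i+1},3\gamma)$. These choices satisfy (2), contradicting Lemma B.2. ∎

**Lemma B.4 (Removing the Parameters).** *Let $Y$ be the trace of a set definable over $F\cup\{\theta_1,\dots,\theta_p\}$, where $\theta_1,\dots,\theta_p\in K$. If $Y$ is $\gamma$-recurrent and $9^p\gamma\le1$, then $Y$ has a $9^p\gamma$-recurrent subset that is definable in $F$.*

*Proof.* We use induction on $p$; the case $p=0$ is trivial. Put $E=\operatorname{dcl}(F\cup\{\theta_1,\dots,\theta_{p-1}\})$ and $\theta=\theta_p$. If $\theta\in E$, the induction hypothesis applies directly. So assume $\theta\notin E$.

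Write $Y=\{x\in F^d:(x,\theta)\in X\}$ with $X$ definable over $E$, and decompose $X$ into cells definable over $E$. A cell that is the graph of a function of $x$ contributes nothing to $Y$, because that function takes values in $E$ on $F^d$. Hence some cell
$$\{(x,y):x\in X_0,\ \alpha(x)<y<\beta(x)\}$$
contributes a $\gamma$-recurrent part of $Y$.

Apply Lemma B.3 to this part with $\alpha$ and $\theta$. Apply it again to the resulting trace with $-\beta$ and $-\theta$. We obtain $a<\theta<b$ in $E$ such that
$$Y'=\{x\in X_0\cap F^d:\ \alpha(x)\le a,\ \beta(x)\ge b\}$$
is $9\gamma$-recurrent. If $\alpha$ or $\beta$ is infinite, omit the corresponding step and condition.

The set $Y'$ is contained in $Y$, and it is the trace of a set definable over $F\cup\{\theta_1,\dots,\theta_{p-1}\}$. The induction hypothesis finishes the proof. ∎

**Proof of Theorem 3.4.**

*Positive tolerance.* Choose a lattice that comes within $\min(\tau,\delta)$ of every point of $\mathbb R^d$. Let $P(S)$ consist of the origin and the lattice points in $B(S,6\varepsilon_aT+\delta)$. Its size is $T^{O(1)}$ when $|S|\le T$. Take $q$ larger than this exponent and larger than the number of components of any $C\in\mathcal C$.

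Among $z_1,\dots,z_q\in C$, two points $z_j$ and $z_{i+1}$ with $j\le i$ lie in the same component. If their distance is at most $6\varepsilon_aT$, rounding $z_{i+1}$ to the lattice gives the first alternative of Definition 3.1. Otherwise the component contains points at distances $0,6\varepsilon_a,\dots,6\varepsilon_aT$ from $z_j$. Rounding them gives the second alternative.

*Tolerance zero.* Pass to the reduct of $\mathcal R$ consisting of the ordered field, the relations defining $\mathcal C$, and constants for $\varepsilon_a$ and $\delta$. It is o-minimal and polynomially bounded, and its language is countable. List the maps $g_k:\mathbb R^{r_k}\to\mathbb R^d$ that are definable in it without parameters.

Let $P_{n,T}(S)$ be the set of values of $g_1,\dots,g_n$ at tuples whose entries are coordinates of points of $S$ or integers in $[0,T]$. For fixed $n$, this map preserves inclusion and has size $T^{O(1)}$ when $|S|\le T$.

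Suppose $\mathcal C$ has no pools at tolerance $0$. Then for every $n\ge2$ there are $T_n\ge2$, $C_n\in\mathcal C$ and $z_{n,1},\dots,z_{n,n}\in C_n$ such that both alternatives fail for $P_{n,T_n}$ at every $i<n$.

Take an ultrapower $K$ along a nonprincipal ultrafilter on $\mathbb N$. Let $T$, $C$ and $z_1,z_2,\dots\in C$ be the resulting objects, and let $Z$ be the set of hyperintegers in $[0,T]$. Put
$$F_i=\operatorname{dcl}(Z\cup\{\text{coordinates of }z_1,\dots,z_i\}),\qquad F=\bigcup_{i\ge0}F_i,\qquad Y=C\cap F^d.$$
Writing integers in base $T$ shows that $F_0$ contains every hyperinteger of absolute value at most $T^n$, for each $n\in\mathbb N$.

Each point of $F_i^d$ is a value of some $g_k$ at elements of $Z$ and coordinates of $z_1,\dots,z_i$. Łoś's theorem therefore gives two statements.

(a) For $i\ge1$, no point of $C\cap F_i^d$ lies within $\delta$ of $z_{i+1}$.

(b) No map definable over $F$ sends the elements of $Z$ to points of $C$ with pairwise distances greater than $4\varepsilon_a$.

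For (b), such a map has the form $a\mapsto g_k(a,b)$, where $b$ consists of elements of $Z$ and coordinates of some $z_1,\dots,z_i$. For almost all $n$, its values at $0,\dots,T_n$ would give the second alternative.

We first show that infinitely many $z_i$ are close together. Let $\psi$ be the formula given for $Y$ by Fact A.4(2), and consider any $b$ in $F$ with $\psi(F,b)\subseteq Y$. Each coordinate projection of $\psi(F,b)$ is a union of at most $r$ points and intervals, where $r$ does not depend on $b$.

No such projection contains an interval $[s,s+5\varepsilon_aT]$. If one did, definable choice would assign to each $a\in Z$ a point of $\psi(F,b)$ with that coordinate equal to $s+5\varepsilon_aa$, contrary to (b).

Any finitely many $z_i$ lie in one such set $\psi(F,b)$. So among any $r^d+1$ of them, two are within $5\varepsilon_aT$ in the maximum norm. Hence there are an index $i_0$ and an infinite set $I$ with $\|z_i-z_{i_0}\|_\infty\le5\varepsilon_aT$ for all $i\in I$.

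Choose $e\in\mathbb N$ with $R:=T^e\ge5\varepsilon_aT+2$. Apply Lemma B.4 to the trace $Y-z_{i_0}$ and the sequence $(z_i-z_{i_0})_{i\in I}$. This trace contains the sequence, so we may start from an arbitrarily small $\gamma$. We obtain $W\subseteq Y$, definable in $F$, that meets $B(z_i,\delta/3)$ for infinitely many $i\in I$.

Choose such an $i>i_0$ large enough that the parameters of $W$ lie in $F_{i-1}$. Rounding $z_i-z_{i_0}$ to a fine rational grid gives a point $v\in F_{i_0}^d$ within $\delta/3$ of $z_i$. The set $W\cap B(v,2\delta/3)$ is nonempty and is defined over $F_{i-1}\preceq F$. It therefore contains a point of $F_{i-1}^d$. That point lies in $C$ and within $\delta$ of $z_i$, contradicting (a). ∎

### B.2 Proofs for Generation

Let $\mathcal H$ be definable in an o-minimal expansion of the real field. Assume either that $\tau>0$, or that $\tau=0$ and the structure is polynomially bounded.

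We first analyze a game with horizon $T$. A *play* consists of $h\in\mathcal H$ and pairs $(z_1,U_1),\dots,(z_n,U_n)$, where $n\le T$, $z_t\in h$, $U_t\subseteq\mathbb R^d$, and:

(U1) $U_t\cap B(z_{t+1},\delta)=\emptyset$ for $t<n$;

(U2) no $U_t$ contains $T+1$ points with pairwise distances greater than $4\varepsilon_a$.

After seeing the first $t$ pairs, the learner chooses $y_t$. It loses one unit if $y_t\notin h^\tau\setminus U_t$.

Take $\mathcal C$ and $D$ from Fact A.3, and take $q$ and $P$ for $\mathcal C$ from Theorem 3.4. Write $P_s=P(\{z_i:i\le\min(s,n)\})$. By Fact A.2(1), the sets $h^\tau$ have at most $V=T^{O(1)}$ intersections with any such pool.

Fix $0<\eta\le1$ and integers $w\ge2$ and $J\ge1$ with $w^{2J}\le T$. Let the integer $m=O(\eta^{-2})$ be the size bound in Fact A.2(2), and put $Q=qDm^D$. For $0\le j<J$, define
$$k_j=w^{2j},\qquad s(t,j)=wk_j\left\lfloor\frac{t}{wk_j}\right\rfloor.$$
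Call a strategy *restricted* if it always chooses $y_t\in P_{s(t,0)}$. This pool contains $P_{s(t,j)}$ for every $j$.

**Lemma B.5 (A Known Prior).** *For every finitely supported distribution on plays, some restricted strategy has expected loss at most*
$$\Lambda:=w^{2J}+T\left(\eta+\frac QJ+\sqrt{\frac{\ln V}{w}}\right).$$

*Proof.* Pad each play with blank symbols after its last pair. Let $\mathcal F_t$ be generated by the first $t$ pairs or blanks, and let $\mu_t$ be the conditional law of $h$ given $\mathcal F_t$. The strategy chooses a point of $P_{s(t,0)}$ with least conditional expected loss. Call this loss $e_t$.

*Step 1: most scales have a good point in hindsight.* For $t\ge1$ with $u=t+k_j\le n$, call $(t,j)$ *bad* if
$$\mu_u(y\notin h^\tau)>\eta\qquad\text{for all }y\in P_{s(t,j)}\setminus U_t.$$
We claim that fewer than $Q$ bad pairs share the same $u$.

Apply Fact A.2(2) to $\mu_u$ to obtain a set $A$. The intersection of the members of $A$ contains $z_1,\dots,z_u$, and it is a union of at most $Dm^D$ members of $\mathcal C$. If the claim fails, there are bad pairs $(t_1,j_1),\dots,(t_q,j_q)$ with this $u$ and with $t_1<\dots<t_q$, whose points $z_{t_i+1}$ all lie in one of these sets $C$.

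Since $j_i>j_{i+1}$, we have
$$t_{i+1}-t_i=k_{j_i}-k_{j_{i+1}}\ge wk_{j_{i+1}}.$$
Thus $s(t_{i+1},j_{i+1})\ge t_i+1$, and
$$P(\{z_{t_1+1},\dots,z_{t_i+1}\})\subseteq P_{s(t_{i+1},j_{i+1})}.$$

Apply Definition 3.1 to $z_{t_1+1},\dots,z_{t_q+1}$. By (U1) in the first alternative and (U2) in the second, for some $i<q$ there is a point
$$y\in\bigl(C^\tau\cap P_{s(t_{i+1},j_{i+1})}\bigr)\setminus U_{t_{i+1}}.$$
This point lies in $h^\tau$ for every $h\in A$, so $\mu_u(y\notin h^\tau)\le\eta$. That contradicts the badness of $(t_{i+1},j_{i+1})$. Each play therefore has at most $QT$ bad pairs.

*Step 2: hindsight adds little information.* Put $\xi_s=h^\tau\cap P_s$. For $s=s(t,j)$, let $\Delta_{t,j}$ be the total variation distance between the conditional laws of $\xi_s$ given $\mathcal F_t$ and given $\mathcal F_{t+k_j}$. Pinsker's inequality gives
$$2\,\mathbb E\Delta_{t,j}^2\le H(\xi_s\mid\mathcal F_t)-H(\xi_s\mid\mathcal F_{t+k_j}),$$
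where $H$ is entropy in nats.

The pool $P_s$ is determined by $\mathcal F_s$. So for $t\ge s$, the sequence $H(\xi_s\mid\mathcal F_t)$ is nonincreasing with values in $[0,\ln V]$. The right-hand sides for a fixed $s$ therefore sum to at most $k_j\ln V$. As $t$ ranges up to $T$, there are at most $2T/(wk_j)$ values of $s$. Hence $\sum_{t\le T}\mathbb E\Delta_{t,j}^2\le T\ln V/w$, and Cauchy–Schwarz gives
$$\sum_{t\le T}\mathbb E\Delta_{t,j}\le T\sqrt{\ln V/w}.\tag{4}$$

*Step 3: averaging over scales.* If $t+k_j\le n$ and $(t,j)$ is not bad, a point witnessing this is available to the strategy. So $e_t\le\eta+\Delta_{t,j}$. Bound the last $w^{2J}$ losses by $1$ each, and average over $j$ for the others:
$$\sum_{t\le n}e_t\le w^{2J}+\eta T+\frac{QT}{J}+\frac1J\sum_{j<J}\sum_{t\le T}\Delta_{t,j}.$$
The event $\{t\le n\}$ belongs to $\mathcal F_t$, so the expectation of the left side is the expected loss. Now apply (4). ∎

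**Lemma B.6 (An Arbitrary Adversary).** *Some deterministic strategy has loss $O(T/\ln^cT)$ on every play, where $c=1/(2D+2)$.*

*Proof.* A randomized restricted strategy assigns to each history of length $t$ a distribution $p_t$ on the finite set $P_{s(t,0)}$. These strategies form a product of simplices, which is compact. The expected loss on a fixed play is a continuous function on this product.

For any finite set of plays, Lemma B.5 and von Neumann's minimax theorem give a randomized strategy with expected loss at most $\Lambda$ on each of them. By compactness, one randomized strategy achieves this on all plays.

To derandomize it, split time into at most $T/w+1$ blocks on which $s(t,0)$ is constant. Within a block the pool is fixed. For each of its at most $V$ intersections $\xi$ with a set $h^\tau$, put
$$\ell_t(y,\xi)=\mathbf 1\{y\notin\xi\setminus U_t\},\qquad\bar\ell_t(\xi)=\mathbb E_{y\sim p_t}\ell_t(y,\xi).$$
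Choose $y_t$ in the pool to minimize
$$\Phi_t=\sum_\xi\prod_i2^{\ell_i(y_i,\xi)}e^{-\bar\ell_i(\xi)},$$
where $i$ runs over the rounds of the block up to $t$.

We have $\mathbb E_{y\sim p_t}2^{\ell_t(y,\xi)}=1+\bar\ell_t(\xi)\le e^{\bar\ell_t(\xi)}$, so $\Phi_t$ never increases and stays at most $V$. Thus, for every $\xi$, the loss in the block is at most $2\sum_i\bar\ell_i(\xi)+2\ln V$. The total loss is at most
$$2\Lambda+2(T/w+1)\ln V.$$

For large $T$, take
$$w=\lceil\ln^3T\rceil,\qquad J=\left\lfloor\frac{\ln T}{4\ln w}\right\rfloor,\qquad\eta=J^{-1/(2D+1)}.$$
Then $w^{2J}\le\sqrt T$, $Q/J=O(\eta)$ and $\sqrt{\ln V/w}=O(1/\ln T)$. Since $\eta=O(\ln^{-c}T)$, the bound follows. Small values of $T$ are absorbed in the constant. ∎

**Proof of Theorems 3.1 and 3.3.** Suppose $3^dN_t\le T$. We turn $x_{1:t}$ into a play. Let $z_1,\dots,z_n$ be its fresh examples, so that $n\le T$. For $i<n$, let $U_i$ be the $\varepsilon_g$-neighborhood of all examples preceding $z_{i+1}$. Let $U_n=B(x_{1:t},\varepsilon_g)$.

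Condition (U1) holds because $\varepsilon_g+\delta<\varepsilon_a$. Condition (U2) holds because each $U_i$ is covered by at most $T$ balls of radius $2\varepsilon_a$. Define $\mathcal G_T(x_{1:t})$ to be the output $y_n$ of the strategy in Lemma B.6.

If $s<t$ is scored and $x_{s+1}=z_{i+1}$, then the play obtained from $x_{1:s}$ consists of the first $i$ pairs of this play. So the outputs of $\mathcal G_T$ in scored rounds $s\le t$ are distinct moves of one play. At most $O(T/\ln^cT)$ of them are mistakes.

In round $s$, let $\mathcal G$ use $\mathcal G_T$ for the least power of two $T\ge3^dN_s$. Summing the bound over the powers of two below $2\cdot3^dN_t$ gives
$$M_t^\tau=O\bigl(N_t/\log^c(N_t+1)\bigr).$$
This proves Theorem 3.3. With $\tau=0$ and Fact A.5, it also proves (1) ⇒ (3) in Theorem 3.1.

The implication (3) ⇒ (2) is immediate. If (1) fails, the class of Example 4.2 is definable, so (2) fails. ∎

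**Proof of Corollary 3.2.** Let $\mathcal H_k$ consist of the Boolean combinations of at most $k$ polynomial inequalities of degree at most $k$ on $\mathbb R^d$. These classes are definable in the real field, they increase with $k$, and they exhaust the semialgebraic sets.

Let $L_k(T)=o(T)$ be the bound of Lemma B.6 for $\mathcal H_k$. Choose a nondecreasing function $k(T)\to\infty$ so slowly that $L_{k(T)}(T)=o(T)$. In the preceding construction, use the strategy for $\mathcal H_{k(T)}$ at horizon $T$, with arbitrary outputs on inconsistent histories.

For $h\in\mathcal H_k$, the loss at horizon $T$ is at most $L_{k(T)}(T)$ once $k(T)\ge k$. At each of the finitely many earlier horizons it is at most $T$. The sum over powers of two is $o(N_t)$, uniformly on $\mathcal H_k$. ∎

## Appendix C. Constructing Examples in Section 4

### C.1 Proof of Examples 4.1 and 4.2

Suppose that $0=s_0<s_1<\cdots$ satisfy
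$$s_{n+1}\ge s_n+\varepsilon_a,\qquad2\omega(s_{n+1})+\omega(s_n+\varepsilon_g/2)<\omega(s_n).\tag{5}$$
Fix a generator. The adversary builds nested intervals $I_n=[\theta_n-\omega(s_n),\theta_n+\omega(s_n)]$, starting with $\theta_1=0$.

In stage $n$ it reveals $(s_n,\theta_n)$. It then reveals points $(s,\theta_n)$ with $s$ decreasing to $s_{n-1}$ in steps of at most $\varepsilon_g/2$. All examples so far lie in $h_\theta$ for every $\theta\in I_n$. Only the first example of each stage is fresh, so the scored rounds are exactly the ends of the stages.

Let $y=(s,z)$ be the output at the end of stage $n$. Consider the two closed subintervals of length $2\omega(s_{n+1})$ at the ends of $I_n$.

- Suppose $s\le s_n+\varepsilon_g/2$. If $y\in h_\theta$ for some $\theta\in I_n$, then some example differs from $y$ by at most $\varepsilon_g/2$ in each coordinate, so $y$ is not novel. Let $I_{n+1}$ be either subinterval.
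- Otherwise, $\{\theta:y\in h_\theta\}$ is an interval of length at most $2\omega(s_n+\varepsilon_g/2)$. By (5), it misses one of the two subintervals. Let $I_{n+1}$ be that one.

For $\theta\in\bigcap_nI_n$, every scored round is a mistake. Every point of $h_\theta$ lies within $\varepsilon_g$ of an example, so the sequence is an $\varepsilon_a$-cover.

In Example 4.1, $\omega$ decreases strictly to zero, so (5) holds when $s_{n+1}$ is chosen large enough. Every generator thus makes infinitely many mistakes on some target.

In Example 4.2, we have $\omega(s+\varepsilon_g/2)\le2e^{-2}\omega(s)<\omega(s)/3$, so (5) holds with $s_n=n\varepsilon_a$. During stage $n$, the examples are covered by the $\varepsilon_a$-balls centered at $((i-\tfrac12)\varepsilon_a,\theta)$ for $1\le i\le n$. Hence $N_t\le n$, while $M_t=n-1$. The sequence is unbounded, so $N_t\to\infty$. ∎

### C.2 Proof of Example 4.3

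Rescale so that $\varepsilon_a=1$, and put $\kappa=\varepsilon_g/(2k)$. For $r\in[k]$ and real $m,i,\omega,\theta$, let $h(m,r,i,\omega,\theta)$ consist of the points $(a,u,z)\in[1,m]^k\times[0,\kappa]^k\times[0,\kappa]^k$ such that
$$|a_r-i|\ge1\qquad\text{or}\qquad\bigl(a_r=i,\ \ u_r=\omega,\ \ |z_r-\theta|\le u_1\cdots u_k\bigr).$$
These sets form a class definable in the real field.

Fix a generator and an integer $m\ge2$. For $r\in[k]$ and $i\in[m]$, put $\omega_{r,i}=(\kappa/2)4^{-(i-1)m^{r-1}}$. Give the grid point $a\in[m]^k$ the index $t=1+\sum_r(a_r-1)m^{r-1}$. Then
$$\prod_r\omega_{r,a_r}=w_t:=(\kappa/2)^k4^{1-t}.$$

The adversary keeps $km$ closed intervals $I_{r,i}$, initially all equal to $[0,2w_1]$. In round $t$, each has length $2w_t$. The adversary reveals $(a,u,z)$, where $a$ has index $t$, $u_r=\omega_{r,a_r}$, and $z_r$ is the midpoint of $I_{r,a_r}$. This example is fresh. It lies in $h(m,r,i,\omega_{r,i},\theta)$ for all $r$, $i$ and $\theta\in I_{r,i}$.

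Suppose the output $(a',u',z')$ lies in a hypothesis of each of these $km$ types. Then $a'\in[m]^k$ and $u'_r=\omega_{r,a'_r}$ for every $r$. If the output is also novel, the index of $a'$ exceeds $t$, because $[0,\kappa]^{2k}$ has diameter at most $\varepsilon_g$. Hence $u'_1\cdots u'_k\le w_t/4$.

The values of $\theta$ for which this output is valid for type $(1,a'_1)$ then form an interval of length at most $w_t/2$. This interval misses an end quarter of $I_{1,a'_1}$, and the adversary keeps that quarter. For all other intervals, and for all other outputs, it keeps an arbitrary quarter.

After $t=m^k$ rounds, choose one $\theta$ from each interval. This gives $km$ targets that contain all the examples, and each of the $t-1$ scored rounds is a mistake for at least one of them. So some target has
$$M_t\ge\frac{t-1}{km}\ge\frac{t^{1-1/k}}{2k}.\qquad∎$$

### C.3 Proof of Example 4.4

If $\varepsilon_g<\varepsilon_a$, apply Theorem 3.1.

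Suppose $\varepsilon_g\ge\varepsilon_a$. The adversary reveals $0,2\varepsilon_g,\dots,2n\varepsilon_g$ and then the $n$ midpoints between them. All $t=2n+1$ examples are fresh. In each of the $n$ rounds preceding a midpoint, no point of $[0,2n\varepsilon_g]$ is novel. The output is therefore a mistake for at least one of the consistent targets $[0,\infty)$ and $(-\infty,2n\varepsilon_g]$.

One of these targets has $M_t\ge n/2$, while $t/3\le N_t\le t$. Since $n$ is arbitrary, no bound $m(N)=o(N)$ is possible. ∎
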